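# DMulti-MADS with a random poll and a trade-off filter: strong Pareto stationarity for Lipschitz blackbox problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

DMulti-MADS is a direct search method for multiobjective blackbox optimization. Its refined points are known to be Pareto–Clarke critical when their refining directions are dense. This work removes the density hypothesis for a new random poll and strengthens the conclusion in two ways. All results hold almost surely, for a bounded level set, at limit points near which the objectives are Lipschitz and the feasible set satisfies a corkscrew condition. This condition is weaker than the existence of a hypertangent vector.

First, with the original update rules and at most $2n+4$ evaluations per poll, refined points are stationary for the limiting subdifferential of a weighted sum of the objectives. Second, a vanishing trade-off filter gives strong stationarity, a sequential condition in which every objective has weight at least one. With $2n+4$ evaluations per poll, it holds for the whole list along a set of refinement levels of density one. With $O(\log^2\log(1/\Delta))$ additional points, where $\Delta$ is the smallest frame size polled so far, it holds along all levels. For convex objectives on a convex body, polls of polylogarithmic size give Hausdorff convergence to the Pareto front. Without the filter, strong stationarity and Hausdorff convergence can fail on a linear problem, whatever the search and poll steps.

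**Key words.** Multiobjective optimization, blackbox optimization, mesh adaptive direct search, limiting subdifferential, proper efficiency, quantitative differentiation.

## 1 Introduction

The problem under study is

$$MOP:\quad \min_{x\in\Omega} f(x)=[f_1(x),\ldots,f_m(x)]^\top,$$

where $\Omega\subseteq\mathbb R^n$ and the objectives are computed by a blackbox. Points at which an evaluation fails are regarded as infeasible.

Direct multisearch [9] approximates the Pareto front of $MOP$ with a list of nondominated points. In the DMulti-MADS algorithm of Bigeon, Le Digabel and Salomon [4], the poll center always has the largest frame size in the list. Their main theorem states that a refined point is Pareto–Clarke critical, provided that $f$ is Lipschitz nearby, the hypertangent cone is nonempty, and the refining directions are dense. Later methods for constrained problems reach the same type of conclusion [5, 27]. For smooth problems, Pareto criticality of all points of the list has been obtained with complexity bounds, using gradients [23] or an assumption on the directions [24].

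The theorem of [4] has three limitations.

- Density is a hypothesis on the outcome of the run. It concerns only the iterations that failed near the refined point.
- Clarke's condition accepts points near which all objectives can be decreased at a uniform rate.
- Pareto criticality does not separate Pareto optimal points from weakly optimal ones. It holds whenever a single objective is at a local minimum, however poor the others are.

The first two have been studied for one objective. Almost sure Clarke stationarity is proved in [13, 26], while [20] shows that polling too few random directions can prevent convergence. Local minimizers are reached in [2] by sampling densely in a ball of fixed radius, and directional stationarity is reached on convex sets in [19] by adding a random exploration step. Additional sampling cannot remove the third limitation of DMulti-MADS, as Proposition 3.1 shows.

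The main result of this work, Theorem 5.2, addresses all three. It assumes a bounded level set, and applies almost surely to the limit points near which $f$ is Lipschitz and $\Omega$ satisfies a corkscrew condition.

1. For an instance of the original algorithm with at most $2n+4$ poll points, all inside the frame, these refined points are *limiting stationary*. This is strictly stronger than Pareto–Clarke criticality.
2. With a trade-off filter and the same poll, these accumulation points of the lists are *strongly stationary*, along a set of refinement levels of density one.
3. With a slowly growing poll, no level needs to be excluded.

To the best of the author's knowledge, neither form of stationarity has been established for a multiobjective direct search method. The results are asymptotic and concern the poll of Section 4, not arbitrary directions.

The main new idea exploits the gap between the mesh size and the frame size. A random step of the length of the frame may rarely succeed. However, it lands at a point where $f$ is almost affine at most of the scales inside this gap. Short steps at such a scale keep the iterations successful, and the frame growing, until the next long step succeeds.

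Several ingredients are borrowed. The affine approximation comes from a theorem of Dorronsoro [11]. The short steps combine simplex gradients [10] with the common descent direction of [16]. The filter is the $\alpha$-domination of [21], a form of Geoffrion's bounded trade-offs [17], used here with $\alpha\to0$. Strong stationarity is a nonsmooth version of the approximate KKT conditions of [1, 15]. The use of success probabilities to control the step size follows [18].

Section 2 defines the stationarity conditions and Section 3 recalls DMulti-MADS. The poll and the filter are described in Section 4 and analyzed in Section 5.

## 2 Multiobjective optimization and Pareto stationarity

Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $v_+$ is the positive part of $v$. The norm $\|\cdot\|$ is Euclidean, $B_r(x)$ is an open ball, and a bar denotes closure.

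A feasible point $y$ *dominates* $x$ if $f(y)\le f(x)$ and $f(y)\ne f(x)$. A feasible point is *(locally) Pareto optimal* if no (nearby) feasible point dominates it. The image of the Pareto optimal points is the *Pareto front* $\mathcal Y_P$.

A vector $d$ is *hypertangent* to $\Omega$ at $\hat x\in\Omega$ if, for some $\epsilon>0$, one has $y+tw\in\Omega$ for all $y\in\Omega\cap B_\epsilon(\hat x)$, $w\in B_\epsilon(d)$ and $0<t<\epsilon$. For such a vector, let

$$f_i^o(\hat x;d)=\limsup_{y\to\hat x,\ y\in\Omega,\ t\searrow0}\frac{f_i(y+td)-f_i(y)}{t}.$$

When $f$ is Lipschitz near $\hat x$ and hypertangent vectors exist, they are dense in the Clarke tangent cone, and $f_i^o(\hat x;\cdot)$ extends to this cone by continuity [3]. The point $\hat x$ is *Pareto–Clarke critical* if no vector $d$ of the cone satisfies $f_i^o(\hat x;d)<0$ for all $i$.

**Definition 2.1.** A point $\hat x\in\bar\Omega$ is *regular* if $f$ is Lipschitz near $\hat x$ and there are $\kappa,r>0$ such that $\Omega\cap B_t(y)$ contains a ball of radius $\kappa t$ for all $y\in\bar\Omega\cap B_r(\hat x)$ and $0<t\le r$.

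The second requirement is a local form of the interior corkscrew condition [22]. It holds if a hypertangent vector $d$ exists, since the inclusion $y+tB_\epsilon(d)\subseteq\Omega$ extends to nearby $y\in\bar\Omega$. It also holds for $\{x\in\mathbb R^2:x_1x_2\ge0\}$ at the origin, where there is no hypertangent vector.

The *slope* of a real function $g$ at $y\in\bar\Omega$ is

$$\limsup_{y'\to y,\ y'\in\bar\Omega\setminus\{y\}}\frac{(g(y)-g(y'))_+}{\|y-y'\|},$$

with value $0$ at isolated points. Let $\sigma_\lambda(y)$ denote the slope of $\lambda^\top f$. It is positively homogeneous in $\lambda$. If $f$ is Lipschitz near $y$ and $\varphi$ is differentiable at $f(y)$, a first-order expansion shows that

$$\text{the slope of }\varphi\circ f\text{ at }y\text{ equals }\sigma_\lambda(y),\quad\text{where }\lambda=\nabla\varphi(f(y)).\tag{1}$$

**Definition 2.2.** Suppose that $y^j\to\hat x$ in $\bar\Omega$ and $\sigma_{\lambda^j}(y^j)\to0$. The point $\hat x$ is called

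- *limiting stationary* if such sequences exist with $\lambda^j\ge0$ and $\|\lambda^j\|_1=1$;
- *strongly stationary* if they exist with $\lambda^j\ge\mathbf 1$;
- *properly stationary* if they exist with a constant $\lambda^j=\lambda>0$.

For locally Lipschitz $f$, the first condition means that $0\in\partial(\lambda^\top f+\iota_{\bar\Omega})(\hat x)$ for some nonzero $\lambda\ge0$. Here $\partial$ is the limiting (Mordukhovich) subdifferential and $\iota$ is the indicator function [12]. The third condition is the same inclusion with $\lambda>0$. The proofs below use only slopes.

**Proposition 2.1.** *Let $f$ be Lipschitz near $\hat x\in\Omega$.*

*(a) If $\Omega$ is closed and $\hat x$ is locally Pareto optimal, then $\hat x$ is strongly stationary.*

*(b) If $\hat x$ is strongly stationary, then it is limiting stationary.*

*(c) If $\hat x$ is limiting stationary and has a hypertangent vector, then it is Pareto–Clarke critical.*

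*(d) If $\Omega$ is compact and convex, the $f_i$ are finite and convex on $\mathbb R^n$, and $\hat x$ is strongly stationary, then $f(\hat x)\in\bar{\mathcal Y}_P$.*

*Proof.* (a) This is the penalty argument of [1]. For a small $\rho>0$, let $y^j$ minimize

$$\mathbf 1^\top f(y)+j\|(f(y)-f(\hat x))_+\|^2+\|y-\hat x\|^2$$

over $\Omega\cap\bar B_\rho(\hat x)$. The minimum is at most $\mathbf 1^\top f(\hat x)$. Every accumulation point $y$ therefore satisfies $f(y)\le f(\hat x)$ and $\mathbf 1^\top f(y)+\|y-\hat x\|^2\le\mathbf 1^\top f(\hat x)$. Local optimality gives $f(y)=f(\hat x)$, hence $y=\hat x$. By (1), the weights $\lambda^j=\mathbf 1+2j(f(y^j)-f(\hat x))_+$ satisfy $\sigma_{\lambda^j}(y^j)\le2\|y^j-\hat x\|$ for large $j$.

(b) Divide $\lambda^j$ by $\|\lambda^j\|_1\ge1$.

(c) Otherwise there are a hypertangent vector $d\ne0$ and $\gamma>0$ with $f(y+td)\le f(y)-\gamma t\mathbf 1$ for all $y\in\Omega$ near $\hat x$ and all small $t>0$. By continuity this extends to $y\in\bar\Omega$. Thus $\sigma_\lambda(y)\ge\gamma\|\lambda\|_1/\|d\|$ near $\hat x$ for all $\lambda\ge0$, a contradiction.

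(d) By compactness there are Pareto optimal points $w^j$ with $f(w^j)\le f(y^j)$. Convexity and $\lambda^j\ge\mathbf 1$ give

$$\|f(y^j)-f(w^j)\|_1\le(\lambda^j)^\top\big(f(y^j)-f(w^j)\big)\le\sigma_{\lambda^j}(y^j)\operatorname{diam}\Omega\to0.\qquad\square$$

The converse of (c) is false. For $f(x)=(x_2-|x_1|,\,-x_2-|x_1|)$ on $\mathbb R^2$, the whole line $x_1=0$ is Pareto–Clarke critical, although $\sigma_\lambda\ge\|\lambda\|_1$ everywhere for $\lambda\ge0$. Proposition 3.1 shows that the converse of (b) is also false.

## 3 The DMulti-MADS algorithm

This section recalls the method of [4] for the coordinate mesh, the initial frame size $\Delta^0=1$ and the adjustment parameter $\tau=1/2$. These values are used in Sections 4 and 5.

The algorithm starts from $x^0\in\Omega$. It stores in a list $L^k$ the feasible nondominated points evaluated so far, each with its own frame size. Iteration $k$ has four steps.

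1. **Selection.** Choose $(x^k,\Delta^k)\in L^k$ with the largest frame size, and set $\delta^k=\min\{\Delta^k,(\Delta^k)^2\}$.
2. **Search (optional).** Evaluate finitely many points of the mesh $x^k+\delta^k\mathbb Z^n$. Skip the poll if one of them dominates $x^k$.
3. **Poll.** Evaluate mesh points $y$ with $\|y-x^k\|_\infty\le\Delta^k$, along a positive spanning set of directions. The poll may stop once $x^k$ is dominated.
4. **Update.** Insert the new feasible nondominated points and delete the dominated ones. Insertions are made one at a time. A new point receives the frame size $2\Delta^k$ if it dominates an element of the list or improves the best value of an objective, and $\Delta^k$ otherwise. If no trial point dominates $x^k$, the iteration is *unsuccessful* and the frame size of $x^k$ is halved.

A point already in the list is not inserted again. A *refining subsequence* is a convergent sequence of centers of unsuccessful iterations with $\Delta^k\to0$. Its limit is a *refined point*.

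**Theorem 3.1** ([4, Theorem 5.5]). *Let $\hat x\in\Omega$ be a refined point. Suppose that $f$ is Lipschitz near $\hat x$, that $\hat x$ has a hypertangent vector, and that the refining directions for $\hat x$ are dense in the Clarke tangent cone. Then $\hat x$ is Pareto–Clarke critical.*

Refining directions are, up to scaling, the limits of the normalized feasible poll directions along the refining subsequence. No choice of directions can turn this conclusion into strong stationarity.

**Proposition 3.1.** *For any mesh parameters, there is a linear biobjective problem on a parallelogram, and a starting point $x^0$, such that every instance of DMulti-MADS keeps $x^0$ in all its lists. This point is limiting stationary, but neither strongly stationary nor locally Pareto optimal, and $\operatorname{dist}(f(x^0),\mathcal Y_P)=1$.*

*Proof.* Let $x^0=0\in\mathbb R^2$. The points reachable by finitely many mesh steps form a countable set. Choose $\omega$ so that the line $x_1=\omega x_2$ contains none of them except the origin. For the parameters above, $\omega=\sqrt2$ works. Set

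$$f(x)=(x_1-\omega x_2,\ x_2),\qquad\Omega=f^{-1}([0,1]\times[-1,1]).$$

Then $\mathcal Y_P=\{(0,-1)\}$. All feasible points dominating $x^0$ lie on the line, so none is ever evaluated. The point $x^0$ minimizes $f_1$ and is therefore limiting stationary. Near $x^0$, the direction $-(\omega,1)$ is feasible, preserves $f_1$ and decreases $f_2$. Hence $\sigma_\lambda\ge(1+\omega^2)^{-1/2}$ there for all $\lambda\ge\mathbf 1$. $\square$

## 4 A random poll and a trade-off filter for DMulti-MADS

The method has two sequences of parameters: nonincreasing numbers $\alpha_\ell\in[0,1]$ with limit zero, and integers $N_\ell\ge1$.

### 4.1 Updating the list

The iterations are grouped into *levels* $\ell=0,1,\ldots$ Level $\ell$ ends as soon as all frame sizes in the list are smaller than $2^{-\ell}$. Let $X_\ell$ be the set of points in the list at that moment. Define

$$F^\alpha(x)=f(x)+\alpha\big(\mathbf 1^\top f(x)\big)\mathbf 1.$$

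During level $\ell$, all comparisons in Steps 2–4 use $F=F^{\alpha_\ell}$ instead of $f$. In Sections 4 and 5, dominance refers to the current $F$, and $\alpha^k$ denotes the parameter in use at iteration $k$.

If $\alpha'\le\alpha$, then

$$F^\alpha=F^{\alpha'}+\frac{\alpha-\alpha'}{1+m\alpha'}\big(\mathbf 1^\top F^{\alpha'}\big)\mathbf 1.$$

Dominance for $F^{\alpha'}$ thus implies dominance for $F^\alpha$. Consequently, list points remain nondominated when the parameter decreases, and they are nondominated for $f$ itself.

At the start of level $\ell$, previously evaluated feasible points that have become nondominated are added to the list with frame size $2^{-\ell}$. The list therefore always consists of the evaluated feasible points that are nondominated for $F$.

### 4.2 The poll step

Write $x=x^k$, $\Delta^k=2^{-a}$ and $\delta=\delta^k$. The integer $a$ is the *exponent* of the iteration. Let $[v]$ be obtained by rounding each coordinate of $v$ toward zero to a multiple of $\delta$. Then $\|[v]\|\le\|v\|$ and $\|[v]-v\|\le\sqrt n\,\delta$.

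---

**Algorithm 1** Poll with long and short steps

**0. Scales.** Keep the scales $s_1\le s_2$ of the previous iteration if it succeeded in Stage 2 and $\delta\le s_1$. Otherwise:

- if $a\ge4$, draw two independent uniform integers $j,j'$ in $[5a/4,7a/4]$, and let $s_1\le s_2$ be the numbers $2^{-j},2^{-j'}$;
- if $a<4$, set $s_1=s_2=\delta$.

**1. Long steps.** Evaluate $x+[\Delta^ku]$ for $N_\ell$ independent vectors $u$, uniform in the unit ball. After these evaluations, stop if one of the points dominates $x$.

**2. Short steps.** For $s=s_1$ and then $s=s_2$, do the following, and stop at the first point that dominates $x$.

- Evaluate $x+se_1,\ldots,x+se_n$.
- If they are all feasible, form the matrix $G$ with columns $(F(x+se_j)-F(x))/s$. Choose $d$ minimizing $\max_i(Gd)_i$ over $\|d\|\le1$, and evaluate $x+[sd]$.

**3. Completion.** Evaluate $x-\delta\mathbf 1$.

---

The poll uses at most $N_\ell+2n+3$ points, all on the mesh and in the frame. Its directions include positive multiples of $e_1,\ldots,e_n,-\mathbf 1$, which form a positive spanning set.

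### 4.3 Choice of the current incumbent

After a successful poll, the first inserted point that dominates $x^k$ has frame size $2\Delta^k$, which is the largest in the list. This point is selected as $x^{k+1}$, and the search of iteration $k+1$ is skipped.

In all other cases, the search points and the choice among elements of largest frame size are free. They may depend on the past, but not on future random draws.

For $\alpha_\ell\equiv0$, these rules only specify choices left open in [4]. The method is then an instance of the original algorithm.

## 5 Convergence analysis

The analysis shows that, near a nonstationary point, a poll with a small frame is likely enough to start a long run of successes. Such a run ends at a point that dominates a whole neighborhood of its starting point.

**Assumption 5.1.** *The set $\bigcup_{i=1}^m\{x\in\Omega:f_i(x)\le f_i(x^0)\}$ is bounded.*

This assumption is weaker than that of [4], and it is in force throughout the section.

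### 5.1 Preliminaries

**Lemma 5.1.** *Every level has finitely many iterations. Every point of $X_\ell$ is the center of an unsuccessful iteration of level $\ell$ with frame size $2^{-\ell}$. Level $\ell$ has at most $C4^{n\ell}$ iterations with that frame size, where $C$ depends only on the problem and on $x^0$.*

*Proof.* Feasible points outside the set of Assumption 5.1 are dominated by $x^0$ for every $F^\alpha$. Up to level $\ell$, all evaluated points lie in $x^0+4^{-\ell}\mathbb Z^n$. Hence at most $C4^{n\ell}$ points can appear in the list during level $\ell$.

Within a level the order is fixed, so a deleted point does not return. There are thus finitely many insertions. After the last one, every iteration halves a largest frame size, and the level ends.

Points enter or start the level with frame size at least $2^{-\ell}$. Only an unsuccessful iteration with frame size $2^{-\ell}$ takes a point below this value. Finally, after any iteration with this frame size, its center is deleted or has frame size $2^{-\ell-1}$. It is not selected again in the level. $\square$

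An *accumulation point of* $\{X_\ell\}$ is a limit of points chosen in $X_\ell$ along a sequence of levels tending to infinity. By Lemma 5.1, it is a refined point.

### 5.2 Dominating points near a nonstationary point

Let $\Lambda_\alpha=\{\mu+\alpha\mathbf 1:\mu\ge0,\ \|\mu\|_1=1\}$.

**Definition 5.1.** Let $q\ge0$ be an integer. A point $\hat x$ is *improvable of order $q$* if there is $\varepsilon\in(0,1]$ such that

$$\sigma_\lambda(y)\ge\varepsilon\alpha^q\quad\text{for all }y\in\bar\Omega\cap B_\varepsilon(\hat x),\ \alpha\in[0,\varepsilon],\ \lambda\in\Lambda_\alpha,$$

with the convention $0^0=1$.

By homogeneity, a point that is not limiting stationary is improvable of order $0$. A point that is not strongly stationary is improvable of order $1$.

**Lemma 5.2.** *Let $\hat x$ be regular and improvable of order $q$. There are $r\in(0,1]$, $c\in(0,r/2]$ and $\nu\ge1$ with the following property. If $\alpha\in[0,\varepsilon]$ and $\theta=c\alpha^q>0$, then the components of $F=F^\alpha$ are $\nu$-Lipschitz on $B_{2r}(\hat x)$, and*

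> **(P)** *for all $x\in\Omega\cap B_r(\hat x)$ and $0<t\le r$, the set $\Omega\cap B_t(x)$ contains a ball of radius $\theta t$ on which $F\le F(x)-\theta t\mathbf 1$.*

*Proof.* Choose $r\le\varepsilon/2$, $\nu\ge1$ and $\kappa\le1$ so that the Lipschitz bound holds for all $\alpha\le1$ and Definition 2.1 holds with radius $2r$. Set

$$\gamma=\frac{\varepsilon\alpha^q}{4\sqrt m},\qquad z=F(x)-\gamma t\mathbf 1,\qquad g=\|(F-z)_+\|.$$

As in Ekeland's principle [14], let $y$ minimize $g+2\gamma\sqrt m\,\|\cdot-x\|$ over $\bar\Omega\cap\bar B_t(x)$. Since $g(x)=\gamma t\sqrt m$, one has $\|y-x\|\le t/2$. The slope of $g$ at $y$ is therefore at most $2\gamma\sqrt m=\varepsilon\alpha^q/2$.

Suppose that $g(y)>0$, and let $\mu=(F(y)-z)_+/g(y)$. Then $\|\mu\|_1\ge1$. By (1), the slope of $g$ at $y$ equals $\|\mu\|_1\sigma_\lambda(y)$ with $\lambda=\mu/\|\mu\|_1+\alpha\mathbf 1\in\Lambda_\alpha$. It is thus at least $\varepsilon\alpha^q$, a contradiction. Hence $F(y)\le z$.

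Let $t'=\gamma t/(2\nu)\le t/2$. The set $\Omega\cap B_{t'}(y)$ contains a ball of radius $\kappa t'$, and $F\le F(x)-(\gamma t/2)\mathbf 1$ on that ball. This proves (P) with $c=\min\{\kappa\varepsilon/(8\nu\sqrt m),\,r/2\}$. $\square$

Until the end of Section 5.4, $\hat x$, $\alpha$ and $\theta$ are as in Lemma 5.2. The letter $C$ denotes constants, not always the same, that depend only on $n,m,q,r,c$ and $\nu$. In particular, they do not depend on $\alpha$.

Suppose that

$$x^k\in B_r(\hat x)\quad\text{and}\quad\Delta^k\le\theta/(2\sqrt n).\tag{2}$$

Call a long step *good* if it lands in the ball given by (P) with $t=\Delta^k$. Rounding moves a point by at most $\sqrt n(\Delta^k)^2\le\theta\Delta^k/2$. Conditionally on the past, each long step is therefore good with probability at least

$$p=(\theta/2)^n.$$

Under (2), all poll points are also within Euclidean distance $\Delta^k$ of $x^k$.

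### 5.3 Affine approximation and short steps

Extend the components of $F$ from $B_{2r}(\hat x)$ to $\nu$-Lipschitz functions on $\mathbb R^n$. Let $\Phi:\mathbb R^n\to\mathbb R^{m+1}$ consist of these extensions and of

$$h=\min\{1,\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)\}.$$

Set $\beta=\theta/(16\sqrt n)$. The map $\Phi$ is called *$s$-flat* on a set if, on that set, each component differs from an affine function by at most $\beta s$.

**Lemma 5.3.** *Let $x\in\Omega\cap B_r(\hat x)$ and $s\le r$. Suppose that $\Phi$ is $s$-flat on $\bar B_{3s}(x)$ and that $4\nu\sqrt n\,\delta\le\theta s$. Then the short steps at scale $s$ find a point dominating $x$.*

*Proof.* By (P), some $w\in B_s(x)$ satisfies $h(w)\ge\theta s$. If some $v\in\bar B_s(x)$ were infeasible, then $h(v)=0$, and flatness would give

$$h(2v-w)\le2h(v)-h(w)+4\beta s<0.$$

This is impossible, so $\bar B_s(x)\subseteq\Omega$.

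Each entry of $G$ is within $2\beta$ of the corresponding coefficient of the affine approximation. Hence, for all $\|d\|\le1$ and all $i$,

$$|F_i(x+sd)-F_i(x)-s(Gd)_i|\le(2+2\sqrt n)\beta s\le\theta s/4.$$

By (P), some $d$ in the unit ball then satisfies $\max_i(Gd)_i\le-3\theta/4$. The minimizer $d$ chosen by the algorithm thus satisfies $F(x+sd)\le F(x)-(\theta s/2)\mathbf 1$. The point $x+[sd]$ lies in $\bar B_s(x)$, and rounding changes each component of $F$ by at most $\theta s/4$. $\square$

For a dyadic cube $Q$, let $l(Q)$ be its side, $|Q|$ its volume, and $3Q$ the closed concentric cube of side $3l(Q)$. The following is the standard local form of Dorronsoro's theorem.

**Theorem 5.1** ([11]; see also [25]). *Let $\phi:\mathbb R^n\to\mathbb R$ be $\nu$-Lipschitz, and set*

$$b(Q)^2=l(Q)^{-n-2}\min_{A\text{ affine}}\int_{3Q}|\phi-A|^2.$$

*For every dyadic cube $Q_0$, the sum over its dyadic subcubes satisfies $\sum_{Q\subseteq Q_0}b(Q)^2|Q|\le C_n\nu^2|Q_0|$, where $C_n$ depends only on $n$.*

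Let $T_a=\lceil a^{1/(4n+8)}\rceil$.

**Lemma 5.4.** *Let $a$ exceed a constant depending on $n$. Let $y$ be the end point of a long step with exponent $a+1$ from a fixed point. Independently, draw $s_1,s_2$ as in Stage 0 with exponent $a$. With probability at least $1-C\theta^{-2n-4}a^{-3/2}$, there is $s\in\{s_1,s_2\}$ such that $\Phi$ is $s$-flat on $\bar B_{(T_a+3)s}(y)$.*

*Proof.* Let $M$ be the smallest power of two with $M\ge T_a+4$, and let $\eta=\beta/M$. Call a dyadic cube $Q$ *rough* if some component $\phi$ of $\Phi$ is not within $\eta\,l(Q)$ of any affine function on $3Q$.

Let $A$ be the best affine approximation of such a $\phi$ in $L^2(3Q)$. The projection onto affine functions preserves constants and does not increase the $L^2$ norm. By equivalence of norms on affine functions, $A$ is $C$-Lipschitz. Since $|\phi-A|>\eta\,l(Q)$ at some point of $3Q$, it exceeds $\eta\,l(Q)/2$ on a subset of volume at least $\eta^n|Q|/C$. Thus $b(Q)^2\ge\eta^{n+2}/C$. Applying Theorem 5.1 to each component gives, for every dyadic $Q_0$,

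$$\sum_{Q\subseteq Q_0,\ Q\text{ rough}}|Q|\le K|Q_0|,\qquad K=C(T_a/\theta)^{n+2}.\tag{3}$$

Let $R(v)$ be the number of rough cubes of side at most $2^{-a}$ that contain $v$. Two dyadic cubes are nested or disjoint. For $l(Q_0)=2^{-a}$, two applications of (3) therefore give

$$\int_{Q_0}R^2\le2\sum_{\substack{Q\subseteq Q_0\\ \text{rough}}}\ \sum_{\substack{Q'\subseteq Q\\ \text{rough}}}|Q'|\le2K^2|Q_0|.$$

The end point $y'$ of the long step before rounding is uniform in a ball of diameter $2^{-a}$. This ball is covered by $2^n$ cubes of side $2^{-a}$, so $\mathbb E[R(y')^2]\le CK^2$.

Consider a possible scale $s\in[2^{-7a/4},2^{-5a/4}]$. For large $a$, one has $\|y-y'\|\le s$ and $Ms\le2^{-a}$. Let $Q$ be the dyadic cube of side $Ms$ containing $y'$. Then $3Q\supseteq\bar B_{(T_a+3)s}(y)$ and $\eta\,l(Q)=\beta s$. Flatness at scale $s$ can thus fail only if $Q$ is rough.

There are at least $a/4$ possible scales, and they correspond to distinct cubes. Both independent draws fail with probability at most

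$$\mathbb E\big[(4R(y')/a)^2\big]\le C\theta^{-2n-4}T_a^{2n+4}a^{-2}\le C\theta^{-2n-4}a^{-3/2}.\qquad\square$$

This bound is summable in $a$, which is the reason for drawing two scales.

### 5.4 Counting unsuccessful iterations

The first estimate concerns polls of fixed size.

**Proposition 5.1.** *Let $N_\ell\equiv1$. There is an integer $a_0\le C\theta^{-C}$ such that the expected number of unsuccessful iterations satisfying*

$$\alpha^k=\alpha,\qquad x^k\in B_{r/2}(\hat x),\qquad\Delta^k\le2^{-a_0}\tag{4}$$

*is at most $\exp(C\theta^{-C})$.*

*Proof.* *Choice of $a_0$.* Let $\pi_a$ be the sum of $(1-p)^{T_a}$ and the failure bound of Lemma 5.4. Since $(1-p)^{T_a}\le C(pT_a)^{-6n-12}$, one has $\pi_a\le C\theta^{-C}a^{-3/2}$. One can therefore choose $a_0\le C\theta^{-C}$ so that $\sum_{a>a_0}\pi_a\le p/2$ and, for all $a\ge a_0$, Lemma 5.4 applies and

$$2^{-a}\le\frac{\theta}{2\sqrt n},\qquad4\nu\sqrt n\;4^{T_a-a}\le\theta\,2^{-7a/4}.\tag{5}$$

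*Attempts.* An *attempt* starts when an iteration satisfying (4) reaches its poll and no attempt is in progress. It ends with the first iteration that is unsuccessful or has exponent $a_0$.

By Section 4.3, each successful poll in an attempt is followed by a poll from a dominating point, with the exponent reduced by one. The level does not change in between. The centers move by less than $2^{1-a_0}\le r/2$ in total, so (2) holds throughout.

The attempt is *complete* if it reaches exponent $a_0$ and the long step of that iteration is good. The claim is that, conditionally on the past, each attempt is complete with probability at least $p^2/2$.

*Proof of the claim.* Let $a_1$ be the initial exponent. The case $a_1=a_0$ is immediate, so assume $a_1>a_0$.

For $a_0<a<a_1$, say that a *block* starts at $a$ if the attempt reaches exponent $a$ through a successful long step. Let $y$ be the end point of that step. New scales $s_1,s_2$ are then drawn. Let $E_a$ be the event that a block starts at $a$ and one of the following occurs:

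- neither scale has the flatness property of Lemma 5.4;
- the attempt performs the $T_a$ iterations with exponents $a,\ldots,a-T_a+1$, and all their long steps fail.

Then $\Pr(E_a)\le\pi_a$.

Suppose that a block starts at $a$ and $E_a$ does not occur. Let $s$ be a scale with the flatness property. Consider the iteration with exponent $a-i\ge a_0$, where $0\le i<T_a$, and suppose that no long step has succeeded since the block started.

By induction, its center is within distance $is$ of $y$ and its scales are still $s_1,s_2$. Indeed, (5) ensures that the scales can be kept and that Lemma 5.3 applies at this center. If the long step fails, Stage 2 thus succeeds no later than at scale $s$. Since the smaller scale is tried first, the center moves by at most $s$.

As $E_a$ does not occur, the attempt continues until a new block starts or exponent $a_0$ is reached. Hence it reaches $a_0$ whenever its first long step is good and no $E_a$ occurs. This has probability at least $p-\sum_{a>a_0}\pi_a\ge p/2$. Given that $a_0$ is reached, the last long step is good with probability at least $p$. The claim follows.

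*Counting.* A complete attempt started at $x$ evaluates a feasible point $w$ with $F(w)\le F(x)-\theta2^{-a_0}\mathbf 1$. This point dominates every feasible point of $B_r(\hat x)$ at distance less than $\theta2^{-a_0}/\nu$ from $x$. None of these can be a later center while the parameter equals $\alpha$.

By a packing argument, there are at most $(C2^{a_0}/\theta)^n$ complete attempts. By the claim, the expected number of attempts is at most $2p^{-2}$ times this number. Every unsuccessful iteration satisfying (4) ends an attempt, which proves the bound. $\square$

With more long steps, unsuccessful iterations with small frames eventually disappear altogether.

**Proposition 5.2.** *Suppose that $\alpha_\ell\ge1/(\ell+1)$ and $\alpha_\ell^{qn}N_\ell/\ln\ell\to\infty$. Almost surely, only finitely many unsuccessful iterations satisfy*

$$x^k\in B_{r/2}(\hat x)\quad\text{and}\quad\Delta^k\le c(\alpha^k)^q/(4\sqrt n).$$

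*Proof.* Fix a level with $\alpha_\ell\le\varepsilon$, and set $\theta=c\alpha_\ell^q$. Let $\bar\Delta$ be the power of two in $(\theta/(4\sqrt n),\theta/(2\sqrt n)]$. Partition $B_{r/2}(\hat x)$ into at most $C\theta^{-2n}$ cells of diameter less than $\theta\bar\Delta/\nu$.

For a given cell, consider the first poll of level $\ell$ with center in the cell and frame size at most $\bar\Delta$, if there is one. As long as each poll contains a good long step, it succeeds and the next frame is twice as large. The poll with frame size $\bar\Delta$ is then performed within $\ell+1$ iterations. The centers move by less than $2\bar\Delta\le r/2$, so (2) remains valid.

With conditional probability at least $1-(\ell+1)e^{-pN_\ell}$, all these polls contain a good long step. The last one then improves every component of $F$ by at least $\theta\bar\Delta$ over the first center. It thus dominates all feasible points of the cell. In that case, no unsuccessful iteration of level $\ell$ with frame size at most $\bar\Delta$ has its center in the cell.

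The probability that this fails for some cell is at most

$$C(\ell+1)^{2qn+1}\exp\big(-(c/2)^n\alpha_\ell^{qn}N_\ell\big).$$

This is summable in $\ell$. The Borel–Cantelli lemma and Lemma 5.1 complete the proof. $\square$

### 5.5 Convergence results

A set $\mathcal D\subseteq\mathbb N$ has *density one* if $|\mathcal D\cap[0,\ell]|/\ell\to1$. Consider the schedule

$$\alpha_\ell=1/\lfloor\log_2\log_2(\ell+4)\rfloor.\tag{6}$$

**Theorem 5.2.** *Let Assumption 5.1 hold, and run the method of Section 4.*

*(i) Let $\alpha_\ell\equiv0$ and $N_\ell\equiv1$, so that the method is an instance of the original DMulti-MADS with at most $2n+4$ evaluations per poll. Almost surely, every regular refined point is limiting stationary.*

*(ii) Let $\alpha_\ell$ be given by (6) and $N_\ell\equiv1$. Almost surely, there is a set $\mathcal D$ of density one, depending on the run, such that every regular accumulation point of $\{X_\ell\}_{\ell\in\mathcal D}$ is strongly stationary.*

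*(iii) Let $\alpha_\ell\ge1/(\ell+1)$ and $\alpha_\ell^nN_\ell/\ln\ell\to\infty$. Almost surely, every regular refined point is limiting stationary, and it is strongly stationary if $\Delta^k/\alpha^k\to0$ along one of its refining subsequences. In particular, every regular accumulation point of $\{X_\ell\}_{\ell\in\mathbb N}$ is strongly stationary.*

*Proof.* Fix $q$. Lemma 5.2 associates an open ball $B_{r/2}(\hat x)$ with each regular point $\hat x$ that is improvable of order $q$. By the Lindelöf property, a countable family $\mathcal B_q$ of these balls covers all such points. This family depends only on the problem. Almost sure statements about single balls therefore hold simultaneously for all of them.

(i) Apply Proposition 5.1 with $q=0$ and $\alpha=0$. Almost surely, each ball of $\mathcal B_0$ contains the centers of only finitely many unsuccessful iterations with frame size below a positive threshold. It thus contains no refined point. These balls cover all regular points that are not limiting stationary.

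(ii) Fix $B\in\mathcal B_1$, and let $\mathcal E_B=\{\ell:X_\ell\cap B\ne\emptyset\}$. For $\alpha=1/j$, one has $\theta=c/j$ and $a_0\le Cj^C$. The levels that use this parameter satisfy $\ell\ge2^{2^j}-4$, so $\ell\ge a_0$ for large $j$.

By Lemma 5.1, each of these levels that belongs to $\mathcal E_B$ contains an unsuccessful iteration satisfying (4). By Proposition 5.1, their expected number is at most $\exp(Cj^C)$. Markov's inequality and the Borel–Cantelli lemma bound their number by $j^2\exp(Cj^C)$ for all large $j$, almost surely. Summing over $j\le\log_2\log_2(\ell+4)$ gives

$$|\mathcal E_B\cap[0,\ell]|\le\ell^{o(1)}.$$

Enumerate the sets $\mathcal E_B$, and let $\mathcal U_i$ be the union of the first $i$. Choose $\ell_1<\ell_2<\cdots$ so that $|\mathcal U_i\cap[0,\ell]|\le\ell/i$ for all $\ell\ge\ell_i$. Let $\mathcal D$ be the complement of $\bigcup_i\big(\mathcal U_i\cap[\ell_i,\ell_{i+1})\big)$.

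Then $\mathcal D$ has density one and meets each $\mathcal E_B$ in a finite set. No accumulation point of $\{X_\ell\}_{\ell\in\mathcal D}$ lies in a ball of $\mathcal B_1$. These balls cover all regular points that are not strongly stationary.

(iii) Apply Proposition 5.2 to the balls of $\mathcal B_0$ for the first assertion, and to those of $\mathcal B_1$ for the second. The last assertion follows from Lemma 5.1, because $2^{-\ell}/\alpha_\ell\to0$. $\square$

The conditions of (iii) hold for the schedule (6) with $N_\ell=\lceil\ln^2(\ell+2)\rceil$. For $\Delta=2^{-\ell}$, this amounts to $O(\log^2\log(1/\Delta))$ long steps.

Every point satisfying the Lipschitz and hypertangency hypotheses of Theorem 3.1 is regular. By Proposition 2.1(c), parts (i) and (iii) therefore give the conclusion of that theorem without its density hypothesis.

For semialgebraic problems, the approximate multipliers can be replaced by exact positive multipliers at nearby points.

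**Corollary 5.2.1.** *Let Assumption 5.1 hold, and let $f$ and $\Omega$ be semialgebraic. Use the schedule (6) with $N_\ell\ge\ln^2(\ell+2)$. Almost surely, every regular accumulation point of $\{X_\ell\}$ is a limit of properly stationary points.*

*Proof.* Let $\hat x$ be regular and not such a limit. Choose an open ball $B$ centered at $\hat x$ such that $f$ is Lipschitz near $\bar B$ and $\bar B$ contains no properly stationary point. Set

$$S(\alpha)=\inf\{\sigma_\lambda(y):y\in\bar\Omega\cap B,\ \lambda\in\Lambda_\alpha\}.$$

The slope $\sigma_\lambda(y)$ is Lipschitz in $\lambda$, uniformly for $y\in B$. If $S(\alpha)=0$ for some $\alpha>0$, compactness would thus give a properly stationary point in $\bar B$. Hence $S>0$ on $(0,1]$.

By the Tarski–Seidenberg theorem, $S$ is semialgebraic. A positive semialgebraic function on $(0,1]$ is bounded below by some power $\alpha^q$ near zero [6]. Thus $\hat x$ is improvable of some order $q$.

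The parameters satisfy the hypotheses of Proposition 5.2 for every $q$, and $2^{-\ell}/\alpha_\ell^q\to0$. Almost surely, no ball of $\bigcup_q\mathcal B_q$ contains an accumulation point of $\{X_\ell\}$. $\square$

For convex problems, the lists recover the Pareto front and nothing else.

**Corollary 5.2.2.** *Let $\Omega$ be compact and convex with nonempty interior, and let the $f_i$ be finite and convex on $\mathbb R^n$. Suppose that the conditions of Theorem 5.2(iii) hold and that $N_\ell/\ell\to\infty$. Almost surely, the Hausdorff distance between $f(X_\ell)$ and $\mathcal Y_P$ tends to zero.*

*Proof.* All points of $\Omega$ are regular. Theorem 5.2(iii), Proposition 2.1(d) and compactness give

$$\max_{x\in X_\ell}\operatorname{dist}(f(x),\mathcal Y_P)\to0.$$

For the other direction, fix a Pareto optimal point $x^*$ and $\gamma>0$. Set

$$g_\ell(x)=\max_i\big(F_i^{\alpha_\ell}(x)-F_i^{\alpha_\ell}(x^*)\big).$$

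Near $x^*$, there is a ball $B_\rho(w)\subseteq\Omega$ on which $g_\ell<\gamma$ for all $\ell$. Let $D=\operatorname{diam}\Omega$, and consider $x\in\Omega$ with $g_\ell(x)\ge\gamma$.

For large $\ell$, contract $B_\rho(w)$ toward $x$ by the factor $2^{-\ell}/D$. The resulting ball lies in $\Omega\cap\bar B_{2^{-\ell}}(x)$, and $g_\ell<g_\ell(x)$ on it by convexity. Once $\sqrt n\,2^{-\ell}\le\rho/(2D)$, a long step from $x$ with frame size $2^{-\ell}$ lands in this ball with probability at least $p'=(\rho/(2D))^n$.

By Lemma 5.1, level $\ell$ has at most $C4^{n\ell}$ polls with this frame size, and $\sum_\ell4^{n\ell}e^{-p'N_\ell}<\infty$. Almost surely, for all large $\ell$, each such poll with $g_\ell(x^k)\ge\gamma$ finds a feasible point with a smaller value of $g_\ell$.

Let $x_\ell$ minimize $g_\ell$ over $X_\ell$. Since $g_\ell$ is monotone in $F^{\alpha_\ell}$, this point also minimizes $g_\ell$ over all feasible points evaluated by the end of level $\ell$. It was the center of a poll with frame size $2^{-\ell}$, so $g_\ell(x_\ell)<\gamma$ for large $\ell$.

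Taking a sequence of values $\gamma\to0$ shows that, almost surely, every accumulation point $x$ of $\{x_\ell\}$ satisfies $f(x)\le f(x^*)$. By Pareto optimality, $f(x_\ell)\to f(x^*)$. This holds simultaneously for a countable dense subset of the bounded set $\mathcal Y_P$. Hence $\sup_{z\in\mathcal Y_P}\operatorname{dist}(z,f(X_\ell))\to0$. $\square$

For example, one can use (6) with $N_\ell=(\ell+1)^2$. The corollary applies to the problem of Proposition 3.1, on which the Hausdorff distance stays at least $1$ for every instance of the original algorithm.

## 6 Conclusion

For a bounded level set and at regular limit points, a random poll with at most $2n+4$ points gives DMulti-MADS almost sure limiting stationarity, with no hypothesis on refining directions. The original dominance rule cannot guarantee strong stationarity. A vanishing trade-off filter provides it along a set of levels of density one for the same poll, and along all levels for a slowly growing poll.

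No convergence rate or numerical advantage is claimed. The probability of a good long step can be exponentially small in $n$, and the schedule (6) is very slow. It remains open whether a poll of fixed size can give strong stationarity along all levels. It would also be useful to test the filter with model-based search steps [7, 8], and to extend the analysis to the progressive barrier of [5].
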